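# How Far Must a Least Squares Problem Be Stretched?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shustin and Avron observed that Gaussian sketching amounts to stretching a least squares problem, by a fixed isometry, into one with infinitely many rows, and then sampling rows without looking at the data. We determine how many rows are needed. Let the problem have $n$ rows and at most $d$ columns, let the stretch have $N$ rows, and let $s=o(n)$ of them be sampled uniformly. The stretch is fixed before the problem is chosen, and the failure probability $\delta$ refers to the sampling alone. Our asymptotics hold as $\epsilon,\delta\to0$, uniformly in $d$.

For a subspace embedding with squared distortion $1+\epsilon$ and $s\gg d/(\epsilon^2\delta)$, the least possible $N$ is $(1+o(1))nd/(\epsilon\delta)$. For a solution with squared residual within $1+\epsilon$ of the optimum and $s\gg d/(\epsilon\delta)$, it is $(1+o(1))n\rho/\delta$, where $\rho=\sqrt{d/\epsilon}-d$ if $d\epsilon\le1/4$ and $\rho=1/(4\epsilon)$ otherwise. For embeddings with $s\gg d/(\epsilon\delta)^2$, arbitrary data-independent weights and correlations shorten the stretch by a factor of exactly the order $\ln(s\epsilon^2/d)$, provided this factor is at most $d/\delta$.

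## 1 Introduction

Let $X$ be an $n\times d$ matrix with $n\gg d$, let $y\in\mathbb R^n$, and suppose that we wish to solve
$$\min_{z\in\mathbb R^d}\|Xz-y\|^2. \tag{1}$$
A standard approach replaces $(X,y)$ by $(SX,Sy)$, where $S$ is a random matrix with $s\ll n$ rows. The necessary size of $S$ is well understood. On the order of $d/\epsilon^2$ rows are needed to embed a $d$-dimensional subspace with distortion $1+\epsilon$ [13], on the order of $d/\epsilon$ rows suffice to solve Eq. (1) to relative error $\epsilon$ [21], and the optimal distribution of $S$ has been identified [5].

In their study of semi-infinite linear regression, Shustin and Avron [16, Section 3.3] gave another reading of the Gaussian sketch. Sending $x\in\mathbb R^n$ to the function $\eta\mapsto\eta^Tx$ on Gaussian space is an isometry, and it *stretches* Eq. (1) into an equivalent problem with infinitely many rows. The sketch is plain row sampling of that problem. They note that $O(d/\epsilon^2)$ samples then suffice, whereas general row sampling bounds carry a factor $\log d$. So a single deterministic change of representation makes every least squares problem easy to sample.

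In this paper we ask how far the construction can be shortened. We replace Gaussian space by $N$ points, so that the stretch is an $N\times n$ matrix $\Phi$ with $\Phi^T\Phi=NI$. As in [16], $\Phi$ is fixed once and for all, and the problem may depend on it. This differs from randomized mixing followed by uniform sampling [1, 2], where the mixing matrix must be independent of the data.

We first treat uniform sampling. For small $\epsilon$ and failure probability $\delta$, the shortest stretch that yields subspace embeddings has length
$$N\sim\frac{nd}{\epsilon\delta}\qquad\text{when}\quad \frac{d}{\epsilon^2\delta}\ll s\ll n .$$
The shortest stretch that yields $(1+\epsilon)$-approximate solutions of Eq. (1) has length
$$N\sim\frac n\delta\cdot\begin{cases}\sqrt{d/\epsilon}-d,& d\epsilon\le1/4,\\ 1/(4\epsilon),& d\epsilon\ge1/4,\end{cases}\qquad\text{when}\quad \frac{d}{\epsilon\delta}\ll s\ll n .$$
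Thus, for fixed small $\delta$, the sample bound of [16] survives in a stretch whose length is linear in $n$. Regression needs a stretch factor that is bounded independently of $d$, which no analysis through subspace embeddings can show. Neither formula involves $s$: within the stated ranges, extra samples cannot compensate for a stretch that is too short.

We then allow any data-independent law for the sampled indices and their weights, as in the general scheme of [16, Section 6]. Extra samples now help, but only logarithmically. For embeddings with $d/(\epsilon\delta)^2\ll s\ll n$ and $\ln(s\epsilon^2/d)\le d/\delta$, the shortest length has order $nd/(\epsilon\delta\ln(s\epsilon^2/d))$.

We are not aware of earlier matching bounds for these questions, and the usual sampling theorems do not reach them. Every stretch has a row of squared norm at least $n$. Hence some stretched problem has coherence at least $n$, and the coherence bound of [16, Section 6.1] asks for more than $n$ samples. The same row shows that equivalence of the $L_p$ and $L_2$ norms, which underlies the logarithm-free covariance bounds of [17, 18] with $p>2$, forces $N=\Omega(n^{p/2})$.

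Kashin's theorem [10] and the small-ball method [11] give lower bounds on the sampled singular values with $N=O(n)$. Townsend and Wang [19] showed that one-sided bounds of this kind do not imply relative error. Related uses of redundancy include fixed encodings of least squares problems against erasures [8] and small explicit families of Johnson–Lindenstrauss matrices [9]. An algebraic counterpart, in which only rank has to be preserved, appears in [6].

Our lower bounds for uniform sampling plant a few heavy rows, each of which spoils the sample when it is drawn. The upper bounds show that for an orthonormalized Gaussian matrix this is the only significant obstruction. They are existence results, and we make no claim about running time.

## 2 Finite Stretches: Problem Statement and Results

**Notation.** We write $[N]=\{1,\dots,N\}$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $A^+$ is the pseudoinverse. The submatrix of $A$ with rows in $J$ is $A_J$. The set of $n\times d$ matrices with orthonormal columns is $\mathrm{St}(n,d)$. A Gaussian matrix has independent standard normal entries. The letter $C$ denotes absolute constants that may change from line to line.

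### 2.1 Stretches and Sampling Rules

**Definition 1.** A *stretch of length $N$* is a matrix $\Phi\in\mathbb R^{N\times n}$, with rows $\varphi_1^T,\dots,\varphi_N^T$, such that $\Phi^T\Phi=NI$. We write $R=N/n$.

A *sampling rule* is a joint distribution of indices $\eta_1,\dots,\eta_s\in[N]$ and weights $w_1,\dots,w_s\in\mathbb R$. It produces the matrix $S$ with rows $w_j\varphi_{\eta_j}^T$. The rule is *uniform* if the indices are independent and uniformly distributed, and all weights equal one deterministic number $w$.

In the language of [16], $\Phi X$ is a quasimatrix over $L_2$ of the uniform measure on $[N]$, and the uniform rule with $w=s^{-1/2}$ is natural sampling. Other measures on $[N]$ are covered by general rules, after rescaling the rows.

**Definition 2.** The matrix $S$ *embeds* a subspace $V\subseteq\mathbb R^n$ if
$$\|x\|^2\le\|Sx\|^2\le(1+\epsilon)\|x\|^2\quad\text{for all }x\in V.$$
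It *solves* $(X,y)$ if every minimizer $\hat z$ of $\|SXz-Sy\|$ satisfies $\|X\hat z-y\|^2\le(1+\epsilon)\min_z\|Xz-y\|^2$.

Given $n,d,s,\epsilon,\delta$, we study three quantities.

- $N_{\rm emb}$ is the least length of a stretch for which some uniform rule embeds each subspace of dimension at most $d$ with probability at least $1-\delta$.
- $N_{\rm reg}$ is the least length of a stretch for which some uniform rule solves each problem with at most $d$ columns with probability at least $1-\delta$.
- $N_{\rm any}$ is defined like $N_{\rm emb}$, but all sampling rules are allowed.

In each case, one stretch and one rule must serve all inputs. The two-sided convention $1\pm\epsilon$ for embeddings corresponds to replacing $\epsilon$ by $2\epsilon/(1-\epsilon)$ and rescaling the weights.

### 2.2 Main Results

**Theorem 3.** For every $\theta\in(0,1)$ there is a $c>0$ such that, if $0<\epsilon,\delta\le c$ and $d/(c\epsilon^2\delta)\le s\le cn$, then
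$$(1-\theta)\frac{nd}{\epsilon\delta}\le N_{\rm emb}\le(1+\theta)\frac{nd}{\epsilon\delta}.$$

**Theorem 4.** Let $\bar d=\min\{d,1/(4\epsilon)\}$ and $\rho=\sqrt{\bar d/\epsilon}-\bar d$. For every $\theta\in(0,1)$ there is a $c>0$ such that, if $0<\epsilon,\delta\le c$ and $d/(c\epsilon\delta)\le s\le cn$, then
$$(1-\theta)\frac{n\rho}{\delta}\le N_{\rm reg}\le(1+\theta)\frac{n\rho}{\delta}.$$

**Theorem 5.** There are absolute constants $c,C>0$ such that, if $0<\epsilon,\delta\le c$ and $d/(c\epsilon^2\delta^2)\le s\le cn$, then
$$\frac{c\,nd}{\epsilon\delta\ln(s\epsilon^2/d)}\le N_{\rm any}\le\frac{C\,nd}{\epsilon\delta\ln(s\epsilon^2/d)}+\frac{Cn}{\epsilon}.$$

To prove Theorems 3 and 4, it suffices to fix $\theta$, take any sequence of parameters satisfying the hypotheses with $c\to0$, and show that the bounds eventually hold. All asymptotic notation refers to such a sequence. The symbols $o_P$ and $O_P$ denote convergence and boundedness in probability.

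### 2.3 Standard Estimates

We use the following facts; see [4, 20]. A $1$-Lipschitz function $f$ of a Gaussian matrix has variance at most $1$, and $\Pr(f>\mathbb Ef+t)\le e^{-t^2/2}$. An $N\times n$ Gaussian matrix $U$ has $\mathbb E\|U\|\le\sqrt N+\sqrt n$, and for $N\ge n$,
$$\Pr\big(\sigma_{\min}(U)<\sqrt N-\sqrt n-t\big)\le e^{-t^2/2}.$$

Next, let $\xi_i\in\mathbb R^d$ be i.i.d. vectors whose one-dimensional marginals are subgaussian with an absolute constant. For every deterministic vector $b$,
$$\mathbb E\Big\|\sum_ib_i(\xi_i\xi_i^T-\mathbb E\xi_i\xi_i^T)\Big\|^2\le C\big(d\|b\|^2+d^2\|b\|_\infty^2\big). \tag{2}$$
Indeed, by Bernstein's inequality the quadratic form at a fixed unit vector exceeds $C(\sqrt t\|b\|+t\|b\|_\infty)$ in modulus with probability at most $2e^{-t}$. A union bound over a $1/4$-net of size $9^d$ gives Eq. (2).

## 3 Heavy Rows

### 3.1 Arbitrary Stretches

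We locate the rows that can be made heavy by Gram–Schmidt orthogonalization with pivoting.

**Lemma 6.** For every stretch there are an orthonormal basis $u_1,\dots,u_n$, distinct indices $i_1,\dots,i_n$, and numbers $N\ge H_1\ge\dots\ge H_n$ such that $H_j\ge n-j+1$ and
$$\varphi_{i_j}^Tu_j=\sqrt{H_j},\qquad \varphi_{i_j}^Tu_l=0\ \ (l>j),\qquad \sum_{l\ge j}(\varphi_i^Tu_l)^2\le H_j\ \ (i\in[N]).$$

*Proof.* Let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_{j-1}$. Let $i_j$ maximize $\|P_j\varphi_i\|^2$, call the maximum $H_j$, and set $u_j=P_j\varphi_{i_j}/\sqrt{H_j}$. The average of $\|P_j\varphi_i\|^2$ over $i$ is $\operatorname{tr}P_j=n-j+1$, and $H_1\le\|\Phi\|^2=N$. The other claims follow from the construction. ∎

**Lemma 7.** Apply a uniform rule to an input that is fixed, or random and independent of the samples. Let $F\subseteq[N]$ and $\nu=s|F|/N$. If $\Pr(\text{failure}\mid\eta_1=i)\ge q$ for every $i\in F$, then $\Pr(\text{failure})\ge q\nu-\nu^2/2$.

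*Proof.* By symmetry, each of the $s$ events $\{\eta_j\in F\}\cap\{\text{failure}\}$ has probability at least $q\nu/s$. Each pairwise intersection has probability at most $(\nu/s)^2$. Apply Bonferroni's inequality. ∎

### 3.2 Random Stretches

Our upper bounds use $\Phi=U(U^TU/N)^{-1/2}$, where $U$ is an $N\times n$ Gaussian matrix. For $R\ge16$, put $\beta_R=(1-2R^{-1/2})^{-1}\le2$.

**Lemma 8.** Let $n\ge2d$ and $R\ge16$. With probability at least $1/2$, we have $\|(U^TU/N)^{-1/2}\|\le\beta_R$ and
$$\|U_JQ\|_F\le\sqrt{np}+C\sqrt{k\big(p+\ln(eN/k)\big)} \tag{3}$$
for $p\in\{1,d\}$, all $Q\in\mathrm{St}(n,p)$, all $k\in[N]$, and all $J\subseteq[N]$ of size $k$. In particular,
$$\|\Phi_J\|\le\beta_R\Big(\sqrt n+C\sqrt{k\ln(eN/k)}\Big). \tag{4}$$

*Proof.* The function $\sup_Q\|U_JQ\|_F$ is $1$-Lipschitz in $U$. Its mean is at most $\sqrt p\,\mathbb E\|U_J\|\le\sqrt{np}+\sqrt{kp}$. It exceeds its mean by $\sqrt{8k\ln(eN/k)}$ with probability at most $(eN/k)^{-4k}$. There are at most $(eN/k)^k$ sets of size $k$, so Eq. (3) fails with probability at most $2\sum_ke^{-3k}<1/8$. The first claim fails with probability at most $e^{-n/2}<3/8$. Eq. (4) follows from the case $p=1$. ∎

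For embeddings we must also control the remaining rows without losing a factor $\log d$. We do so for a family of rules that is needed again in Section 6.

The *layered rule* with parameters $L,s_1$ has $L$ independent layers. Layer $l$ draws $s_l=2^{l-1}s_1$ independent uniform indices and gives each the squared weight $1/(Ls_l)$. For $L=1$ this is a uniform rule. Let $\omega_i$ be the total squared weight that lands on row $i$, so that $\sum_i\omega_i=1$ and $\mathbb E\omega_i=1/N$. By independence, any vectors $D_i$ in a Euclidean space satisfy
$$\mathbb E\Big\|\sum_i(\omega_i-\tfrac1N)D_i\Big\|^2\le\frac{2}{L^2s_1}\cdot\frac1N\sum_i\|D_i\|^2. \tag{5}$$

**Proposition 9.** Let $\kappa=\epsilon\delta\le1/4$, $n\ge\max\{2d,1/\kappa\}$, $16\le R\le(d/\kappa)^2$ and $d\le s_1\le N/d$. For each $L\ge1$ there is a stretch of length $N$ with the following property. For every $Q\in\mathrm{St}(n,d)$ there is a set $J\subseteq[N]$ such that the vectors $a_i=Q^T\varphi_i$ satisfy
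$$\frac1N\sum_{i\in J}\|a_i\|^2\le\beta_R^2\Big(1+C\sqrt{\kappa\ln(1/\kappa)}\Big)^2\frac dR, \tag{6}$$
$$\Big\|\frac1N\sum_{i\in J}a_ia_i^T\Big\|\le C\Big(\frac1R+\sqrt{\frac\kappa R}\Big), \tag{7}$$
$$\mathbb E\Big\|\sum_{i\notin J}(\omega_i-\tfrac1N)a_ia_i^T\Big\|^2\le\frac{Cd}{s_1}\Big(1+\frac{d}{\kappa L^2R}\Big). \tag{8}$$

*Proof.* Work on the event of Lemma 8. A QR factorization gives $\Phi Q=U\tilde QB$ with $\tilde Q\in\mathrm{St}(n,d)$ and $\|B\|\le\beta_R$. Let $\tilde a_i^T$ be the rows of $U\tilde Q$, so that $a_i=B^T\tilde a_i$. Let $J$ index the $k=\lceil\kappa n\rceil\le2\kappa n$ longest of these rows.

We have $\ln(eN/k)\le\ln(ed^2/\kappa^3)\le Cd\ln(1/\kappa)$, so Eq. (3) gives Eq. (6). Eq. (4) and the inequality $x\ln(e/x)\le2\sqrt x$ give Eq. (7). Also $\sum_{i\in J}\|\tilde a_i\|^2\le Cnd$, so
$$\|\tilde a_i\|^2\le T:=Cd/\kappa\qquad(i\notin J).$$

To prove Eq. (8), we compare $U\tilde Q$ with a typical Gaussian matrix. Put $b_i=\omega_i-1/N$. Eq. (5) gives $\mathbb E\|b\|^2\le2/s_1$. If $m_i$ are the multiplicities in layer $l$, then
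$$\max_i\Big|\frac{m_i}{s_l}-\frac1N\Big|\le\frac{\max_im_i}{s_l}\le\frac{1+\big(\sum_im_i(m_i-1)\big)^{1/2}}{s_l},\qquad \mathbb E\sum_im_i(m_i-1)\le\frac{s_l^2}N.$$
Averaging over the layers gives $\mathbb E\|b\|_\infty^2\le C(s_1^{-2}+N^{-1})$.

Let $\pi$ be the projection of $\mathbb R^d$ onto the centered ball of radius $\sqrt T$. For an $N\times d$ matrix $G$ with rows $g_i^T$, define
$$\mathcal E(G)=\mathbb E_\omega\Big\|\sum_ib_i\,\pi(g_i)\pi(g_i)^T\Big\|^2.$$
Since $|\pi(g)^Tx|\le|g^Tx|$ and $\sum_ib_i=0$, Eq. (2) shows that a Gaussian $G$ satisfies
$$\mathbb E\,\mathcal E(G)\le C\big(d/s_1+d^2/s_1^2+d^2/N\big)\le C_1d/s_1 .$$

The set $\mathcal G=\{G:\mathcal E(G)\le2C_1d/s_1\}$ is closed, has Gaussian measure at least $1/2$, and is invariant under right multiplication by orthogonal matrices. The Frobenius distance to $\mathcal G$ is $1$-Lipschitz. It has variance at most $1$ and vanishes with probability at least $1/2$, so its Gaussian mean is at most $\sqrt2$. By Lemma 10 in Appendix A and Markov's inequality, with probability at least $3/4$ *every* matrix $U\tilde Q$ is within distance $C\sqrt{nd}$ of $\mathcal G$. Fix a $U$ for which this event and that of Lemma 8 both occur.

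Given $\tilde Q$, take a nearest $G\in\mathcal G$, and put $\bar a_i=\tilde a_i\mathbf 1_{i\notin J}$. The map $\pi$ is a contraction and fixes $\tilde a_i$ for $i\notin J$. Hence
$$\sum_i\|\bar a_i-\pi(g_i)\|^2\le\|U\tilde Q-G\|_F^2+kT\le Cnd.$$
The matrices $D_i=\bar a_i\bar a_i^T-\pi(g_i)\pi(g_i)^T$ satisfy $\|D_i\|_F\le2\sqrt T\|\bar a_i-\pi(g_i)\|$. By Eq. (5),
$$\mathbb E\Big\|\sum_ib_iD_i\Big\|_F^2\le\frac{CTd}{L^2s_1R}.$$
Together with $G\in\mathcal G$ and $\|B\|\le2$, this gives Eq. (8). ∎

## 4 Subspace Embedding by Uniform Sampling

This section proves Theorem 3. The reason for the formula is as follows. A subspace can place a total squared norm of about $nd$ on a few rows, and a row of squared norm $\epsilon s$ spoils the embedding when drawn. There can therefore be $nd/(\epsilon s)$ such rows, and one of them is drawn with probability about $nd/(\epsilon N)$.

### 4.1 Lower Bound

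Suppose that a stretch with $N\le(1-\theta)nd/(\epsilon\delta)$ and a uniform rule have the embedding guarantee. Put
$$k_0=\lceil(1+\theta/2)\delta N/s\rceil,\qquad k=\max\{k_0,d\}.$$
Then $k\le(1-\theta/2+o(1))\,nd/(\epsilon s)=o(n)$.

Take $f_1,\dots,f_k\in\mathbb R^d$ with $\sum_jf_jf_j^T=I$ and $\|f_j\|^2=d/k$. Such vectors exist for all $k\ge d$ by the Schur–Horn theorem. With the basis of Lemma 6 and signs $\sigma_j$, let
$$Q=\sum_{j\le k}\sigma_ju_jf_j^T\in\mathrm{St}(n,d).$$
The vector $Q^T\varphi_{i_j}$ is $\sigma_j\sqrt{H_j}f_j$ plus a vector that depends only on $\sigma_1,\dots,\sigma_{j-1}$. Choose the signs in order, so that these two vectors always have nonnegative inner product. Then, eventually,
$$\|Q^T\varphi_{i_j}\|^2\ge(n-k)d/k\ge(1+\theta/2)\epsilon s\qquad(j\le k).$$

Let $V$ be the range of $Q$ and let $F=\{i_1,\dots,i_{k_0}\}$. For $i\in F$, take a unit vector $x\in V$ with $(\varphi_i^Tx)^2\ge(1+\theta/2)\epsilon s$. Let $S'$ be produced by the rule, with first index $\eta'$. Obtain $S$ from it by replacing $\eta'$ with $i$.

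Since $\mathbb E\|S'x\|^2=sw^2$, the guarantee implies $sw^2\ge1-\delta$. With probability at least $1-\delta-4/(\theta\epsilon s)$, we have both $\|S'x\|^2\ge1$ and $(\varphi_{\eta'}^Tx)^2\le\theta\epsilon s/4$. In that case
$$\|Sx\|^2\ge1+(1-\delta)(1+\theta/4)\epsilon>1+\epsilon.$$
So Lemma 7 applies with $q=1-o(1)$ and $(1+\theta/2)\delta\le\nu\le2\delta+s/n=o(1)$. The failure probability eventually exceeds $\delta$, a contradiction. ∎

### 4.2 Upper Bound

Take $N=\lfloor(1+\theta)nd/(\epsilon\delta)\rfloor$ and use Proposition 9 with $L=1$ and $s_1=s$. It suffices to treat subspaces of dimension exactly $d$. Fix $\beta\in(0,1/5)$ with $(1+\theta)(1-5\beta)>1$, and write
$$\sum_i\omega_ia_ia_i^T=I+\sum_{i\notin J}(\omega_i-\tfrac1N)a_ia_i^T-\frac1N\sum_{i\in J}a_ia_i^T+\sum_{i\in J}\omega_ia_ia_i^T. \tag{9}$$

By Eq. (8), the first sum on the right has norm at most $\beta\epsilon$, except with probability $O(d/(s\epsilon^2))=o(\delta)$. By Eq. (6), the second has norm $O(\epsilon\delta)$, which is eventually at most $\beta\epsilon$. The third is positive semidefinite. By Eq. (6) and Markov's inequality, its trace exceeds $(1-5\beta)\epsilon$ with probability at most
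$$\frac{(1+o(1))\,\delta}{(1+\theta)(1-5\beta)}.$$
Eventually, then, the spectrum of the matrix in Eq. (9) lies in $[1-2\beta\epsilon,\,1+(1-4\beta)\epsilon]$ with probability at least $1-\delta$. The ratio of the endpoints is at most $1+\epsilon$, so the weight $w^2=1/(s(1-2\beta\epsilon))$ gives the embedding. ∎

## 5 Regression by Uniform Sampling

This section proves Theorem 4. A common nonzero weight does not affect the solution, so we take $w=s^{-1/2}$. If $X$ has full column rank and $y^\perp=y-XX^+y$, then $S$ solves $(X,y)$ exactly when $SX$ is injective and
$$\|Xe\|^2\le\epsilon\|y^\perp\|^2,\qquad\text{where } e=(SX)^+Sy^\perp. \tag{10}$$
We also use the bounds $1/(2\sqrt\epsilon)\le\rho\le\sqrt{d/\epsilon}$. They imply $\rho\to\infty$ and $s\delta/\rho^2\to\infty$.

The source of $\rho$ is the following calculation. Add one row, with all $d+1$ entries of size $\sqrt t$, to a problem in which $[X\ y]$ has orthonormal columns. The solution moves by $\sqrt d\,t/(1+dt)$, and this exceeds $\sqrt\epsilon$ exactly when $1/t<\sqrt{d/\epsilon}-d$.

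### 5.1 Upper Bound

Take $N=\lfloor(1+\theta)n\rho/\delta\rfloor$ and a stretch satisfying Eq. (4). Then $R\to\infty$ and $R=o(n)$. We may assume that $X$ has at most $d$ orthonormal columns and that $y$ is a unit vector orthogonal to them. This also covers problems with zero residual, which require only injectivity. Put $a_i=X^T\varphi_i$ and $r_i=\varphi_i^Ty$. Fix $\beta\in(0,1)$ with $(1+\theta)(1-\beta)^4>1$.

Let $k=\lceil n/R\rceil$. Let $J$ contain the indices of the $k$ largest $\|a_i\|$ and of the $k$ largest $|r_i|$. By Eq. (4),
$$\|\Phi_J\|^2\le(1+o(1))\,n. \tag{11}$$
Define
$$M_0=\frac1s\sum_{j:\,\eta_j\notin J}a_{\eta_j}a_{\eta_j}^T,\qquad h_0=\frac1s\sum_{j:\,\eta_j\notin J}a_{\eta_j}r_{\eta_j}.$$

**The light rows.** We claim that, except with probability $o(\delta)$,
$$\|h_0\|\le\beta(1-\beta)\sqrt\epsilon\qquad\text{and}\qquad M_0\succeq(1-\beta)I. \tag{12}$$

By Eq. (4), the $j$-th largest of the numbers $r_i^2$ is at most $C(n/j+\ln(eN/j))$. The same holds for the numbers $\|a_i\|^2/d$. The squares of these bounds, summed over $j>k$, total at most $C(n^2/k+N)\le CN$. By the Cauchy–Schwarz inequality, $\sum_{i\notin J}\|a_i\|^2r_i^2\le CdN$. Hence
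$$\mathbb E\|h_0-\mathbb Eh_0\|^2\le Cd/s=o(\epsilon\delta).$$
Since $\sum_ia_ir_i=0$, we also have $\|\mathbb Eh_0\|\le\|\Phi_J\|^2/N=O(\delta\sqrt\epsilon)$. Chebyshev's inequality gives the first part of Eq. (12).

For the second part we use a truncation argument of the kind found in [11]. Let $K=(s\delta/d)^{1/8}\to\infty$, $\psi(t)=\min\{t^2,K^2\}$ and $\bar a_i=a_i\mathbf 1_{i\notin J}$. For a unit vector $x$, the set $J\cup\{i:|a_i^Tx|>K\}$ has at most $2k+N/K^2=o(N)$ elements. By Eq. (4), $\mathbb E\psi(\bar a_{\eta_1}^Tx)\ge1-o(1)$ uniformly in $x$. Set
$$Z=\sup_{\|x\|=1}\Big(\mathbb E\psi(\bar a_{\eta_1}^Tx)-\frac1s\sum_j\psi(\bar a_{\eta_j}^Tx)\Big).$$
The function $\psi$ is $2K$-Lipschitz, so symmetrization and contraction give $\mathbb EZ\le4K\sqrt{d/s}=o(1)$. The Efron–Stein inequality gives $\operatorname{Var}Z\le K^4/s=o(\delta)$; see [4] for these tools. Since $M_0\succeq(1-o(1)-Z)I$, the claim follows.

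**The heavy rows.** Let $A$ and $b$ be the rows of $SX$ and $Sy$ whose sampled indices lie in $J$, and let $M=M_0+A^TA$. Suppose that Eq. (12) holds. Then
$$e=M^{-1}h_0+e_1,\qquad e_1=M^{-1}A^Tb,$$
and failure implies $\|e_1\|>(1-\beta)\sqrt\epsilon$. Put $q=\|Ae_1\|/\|e_1\|\le\|A\|_F$. The identity $e_1^TMe_1=(Ae_1)^Tb$ gives $(1-\beta+q^2)\|e_1\|\le q\|b\|$. Therefore $q>0$ and
$$\|b\|^2\ge(1-\beta)^4\,\epsilon\,(q+1/q)^2 .$$
Let $\lambda=(\bar d\epsilon)^{-1/2}-1\ge1$ and $\alpha=\epsilon(\lambda^2-1)\ge0$. Failure now implies
$$\alpha\|A\|_F^2+\|b\|^2\ge(1-\beta)^4\epsilon\,(\lambda^2q^2+q^{-2}+2)\ge(1-\beta)^4\,2\epsilon(\lambda+1).$$

By Eq. (11), the left side has mean at most $(1+o(1))(\alpha d+1)/R$. We have $\alpha d=\alpha\bar d$, because $\alpha=0$ when $\bar d<d$. Also
$$\frac{\alpha\bar d+1}{2\epsilon(\lambda+1)}=\frac{\bar d(\lambda-1)}2+\frac1{2\epsilon(\lambda+1)}=\sqrt{\bar d/\epsilon}-\bar d=\rho.$$
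By Markov's inequality, the failure probability is at most $o(\delta)+(1+o(1))\rho/((1-\beta)^4R)$. This is eventually less than $\delta$. ∎

### 5.2 Lower Bound

Replacing $d$ by $\min\{d,\lfloor1/(4\epsilon)\rfloor\}$ changes $\rho$ by a factor $1-o(1)$. Since $\theta$ is arbitrary, we may assume that $d\le1/(4\epsilon)$. Then $\rho=\sqrt{d/\epsilon}-d\ge d$.

Suppose that a stretch with $N\le(1-\theta)n\rho/\delta$ has the regression guarantee. Put
$$t=\frac{1+\theta/4}{\rho},\qquad k=\Big\lceil\frac{(1+\theta/4)\delta N}s\Big\rceil.$$
Then $t\to0$, $ts\to\infty$, $dt\le5/4$ and $\epsilon\le dt^2$. We construct a random problem with $k$ planted rows. The main task is to show that, whatever the stretch, the other samples cannot cancel the effect of a planted row.

**Step 1: a block of almost orthogonal rows.** We have $(k/n)\ln(2R)\le(2\rho/s)\ln(2\rho/\delta)=o(1)$. Choose an integer $B$ with $Bk=o(n)$ and $\ln(2R)=o(B)$. In Lemma 6, $H_1/H_{Bk}\le2R$. So one of the first $B$ consecutive blocks of length $k$, say $\{m+1,\dots,m+k\}$, satisfies
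$$H_{m+k}\ge(1-o(1))H,\qquad\text{where } H:=H_{m+1}\in[(1-o(1))n,\,N].$$
Let $F=\{i_{m+1},\dots,i_{m+k}\}$.

**Step 2: the random problem.** Eventually $kts\le(1+\theta/4)^2(1-\theta)n+ts\le H$. Define $c_l\ge0$ by
$$c_l^2=\begin{cases}0,&l\le m,\\ ts/H,&m<l\le m+k,\\ (1-kts/H)/(n-m-k),&l>m+k.\end{cases}$$
Then $\sum_lc_l^2=1$, and $c_*=\max_lc_l$ satisfies
$$dc_*^2=O(s/n),\qquad Hc_*^2/s\le\max\{t,2R/s\}=o(1). \tag{13}$$

Put $\delta_1=\delta+s/n$ and $\gamma=(\ln(1/\delta_1))^{-1/4}=o(1)$. Let the $d+1$ columns of $[X\ y]$ be independent copies of
$$\sum_lc_l\big(\sqrt{1-\gamma^2}\,\sigma_l+\gamma g_l\big)u_l,$$
where the $\sigma_l$ are uniform signs and the $g_l$ are standard normal, all independent. The coefficients in parentheses are subgaussian, with mean $0$, variance $1$ and fourth moment at most $3$. By Eqs. (2) and (13),
$$\mathbb E\big\|[X\ y]^T[X\ y]-I\big\|^2=O(s/n). \tag{14}$$

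Fix $i=i_j\in F$; all estimates below are uniform in $j$. As in Section 4.1, let $S'$ be produced by the rule, and obtain $S$ by replacing its first index $\eta'$ with $i$. Write
$$a=\frac{X^T\varphi_i}{\sqrt s},\quad r=\frac{\varphi_i^Ty^\perp}{\sqrt s},\quad a'=\frac{X^T\varphi_{\eta'}}{\sqrt s},\quad r'=\frac{\varphi_{\eta'}^Ty^\perp}{\sqrt s}.$$
Let $e$ and $e'$ be the errors in Eq. (10) for $S$ and $S'$, and let $M=(S'X)^TS'X$. The guarantee implies that $M$ is invertible with probability $1-o(1)$. Taking second moments over $\eta'$ gives
$$\|a'\|=O_P(\sqrt{d/s})=o_P(1),\qquad r'=O_P(s^{-1/2})=o_P(\sqrt\epsilon). \tag{15}$$

**Step 3: the planted row.** Lemma 6 gives $\sum_{l>m,\,l\ne j}(\varphi_i^Tu_l)^2\le H-H_j=o(H)$, and only indices in the block contribute to this sum. Thus each entry of $\varphi_i^T[X\ y]/\sqrt s$ is $\sqrt t$ times the sign $\sigma_j$ of its column, up to an error of mean square $o(t)$.

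Let $x\in\mathbb R^d$ be the vector of these signs for the columns of $X$, divided by $\sqrt d$. Then
$$\|a-\sqrt{dt}\,x\|=o_P(\sqrt{dt}),\qquad |r|=(1+o_P(1))\sqrt t. \tag{16}$$
For the second estimate, note that $r=\varphi_i^Ty/\sqrt s-a^TX^+y$. Given $X$, the last term has mean zero and variance at most $c_*^2\|X^+\|^2\|a\|^2=o_P(t)$.

**Step 4: its leverage.** We show that
$$\ell:=a^TM^{-1}a\ge(1-o_P(1))\,dt. \tag{17}$$
Split $Xx=v_0+v_1$, where $v_1$ is the component along $u_j$. We have $\mathbb E\|S'v_1\|^2=\mathbb E\|v_1\|^2\le dc_*^2=o(1)$.

Given $x$, the coordinates of $v_0$ in the basis $(u_l)$ are independent and centered, with variances $c_l^2$ and fourth moments at most $3c_l^4$, for $l\ne j$. Hence every row $\varphi$ of the stretch satisfies
$$\mathbb E(\varphi^Tv_0)^4\le3\Big(\sum_lc_l^2(\varphi^Tu_l)^2\Big)^2\le3c_*^2H\sum_lc_l^2(\varphi^Tu_l)^2.$$
Averaging over the rows gives $\mathbb E(\|S'v_0\|^2-\|v_0\|^2)^2\le3c_*^2H/s=o(1)$. With Eq. (14), this yields $x^TMx=1+o_P(1)$. Eq. (17) follows from $\ell\ge(a^Tx)^2/(x^TMx)$ and Eq. (16).

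**Step 5: the error without the planted row.** We show that
$$a^Te'=o_P(\sqrt\epsilon\,\|a\|). \tag{18}$$
Condition on $X$ and $S'$, with $M$ invertible. Then $\xi=a^Te'/\|a\|$ is a linear function of $y$. Let $\tau^2$ be its conditional variance. If we also condition on the signs in $y$, then $\xi$ is normal with variance $\gamma^2\tau^2$. So, for a standard normal $g$,
$$\Pr(|\xi|>2\sqrt\epsilon\mid X,S')\ge\Pr\nolimits_g(\gamma\tau|g|>2\sqrt\epsilon).$$
On the other hand, the guarantee and Eq. (14) give $\Pr(|\xi|>2\sqrt\epsilon)=O(\delta_1)$. For each fixed $\beta>0$, therefore,
$$\Pr(\tau>\beta\sqrt\epsilon)\le\frac{O(\delta_1)}{\Pr(|g|>2/(\beta\gamma))}\le\delta_1\exp\Big(O\big(\sqrt{\ln(1/\delta_1)}\big)\Big)=o(1).$$
The conditional mean of $\xi$ is zero, so Chebyshev's inequality gives Eq. (18).

**Step 6: the planted row causes failure.** Suppose that $M$ is invertible and that $S$ solves $(X,y)$. Subtracting the two systems of normal equations gives
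$$M(e-e')=a(r-a^Te)-a'(r'-a'^Te).$$
Multiplying by $a^TM^{-1}$, we obtain
$$(1+\ell)\,a^Te=\ell r+a^Te'-(a^TM^{-1}a')(r'-a'^Te). \tag{19}$$

Since $M\succeq a'a'^T$, we have $|a^TM^{-1}a'|\le\sqrt\ell$. Success and Eq. (14) give $\|e\|\le(1+o_P(1))\sqrt\epsilon$. By Eqs. (15)–(18), the last two terms of Eq. (19) are $o_P(\sqrt{\ell\epsilon})$. This is $o_P(\ell\sqrt t)$, because $\epsilon\le dt^2\le(1+o_P(1))\ell t$. Consequently
$$\|e\|\ge\frac{|a^Te|}{\|a\|}\ge(1-o_P(1))\frac{\ell}{1+\ell}\cdot\frac1{\sqrt d}\ge(1-o_P(1))\frac{\sqrt d}{1/t+d}.$$
As $\rho\ge d$, we have
$$1/t+d\le(1-\theta/10)(\rho+d)=(1-\theta/10)\sqrt{d/\epsilon}.$$
The two bounds on $\|e\|$ are thus incompatible with probability $1-o(1)$, and $S$ fails with probability $1-o(1)$.

Lemma 7 applies with $q=1-o(1)$ and $(1+\theta/4)\delta\le\nu=o(1)$. The failure probability for the random problem eventually exceeds $\delta$. The same then holds for some fixed problem, a contradiction. ∎

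## 6 General Sampling Rules

This section proves Theorem 5. With one common weight, all heavy rows can be tuned to the single size that spoils the sample. The layered rule spreads its weight over $L$ scales, and each heavy row can be tuned to only a few of them.

### 6.1 Layered Sampling

Let $C_0$ be a large absolute constant, and take $c$ small in terms of $C_0$. Put $s_1=\lceil C_0d/(\epsilon^2\delta)\rceil$, and let $L$ be the largest integer with $(2^L-1)s_1\le s$. Unused samples get weight zero. The hypothesis on $s$ gives $s/s_1\ge\sqrt{s\epsilon^2/d}$, so $L\ge\ln(s\epsilon^2/d)/C$. Take
$$R=\Big\lceil C_0\Big(\frac1\epsilon+\frac d{\epsilon\delta L}\Big)\Big\rceil.$$
Since $n\ge s\ge Ls_1$, we have $N\ge ds_1$, and Proposition 9 applies.

Consider Eq. (9). By Eq. (8), its first sum has norm at most $\epsilon/16$, except with probability $C\delta/C_0$. By Eq. (7), its second sum has norm at most $C\epsilon/\sqrt{C_0}\le\epsilon/16$.

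The third sum consists of independent terms $\mathbf 1_{\eta\in J}\,a_\eta a_\eta^T/(Ls_l)$, one for each sample. Call a term *large* if its norm exceeds $\epsilon$. Let $h=N^{-1}\sum_{i\in J}\|a_i\|^2\le Cd/R$. Summing a geometric series, the expected number of large terms is
$$\frac1N\sum_{i\in J}\ \sum_{l:\ s_l<\|a_i\|^2/(L\epsilon)}s_l\le\frac{2h}{L\epsilon}\le\frac{C\delta}{C_0}.$$
The sum of the other terms has variance, in the Frobenius norm, at most
$$\frac1N\sum_{i\in J}\ \sum_{l:\ s_l\ge\|a_i\|^2/(L\epsilon)}\frac{\|a_i\|^4}{L^2s_l}\le\frac{2h\epsilon}L\le\frac{C\epsilon^2\delta}{C_0}.$$
Its mean lies between $0$ and $N^{-1}\sum_{i\in J}a_ia_i^T$ in the semidefinite order.

So the third sum has norm at most $\epsilon/8$, except with probability $C\delta/C_0$. For large $C_0$, we get $\|\sum_i\omega_ia_ia_i^T-I\|\le\epsilon/4$ with probability at least $1-\delta$. Dividing the squared weights by $1-\epsilon/4$ gives the embedding. ∎

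### 6.2 No Rule Gains More

Take any stretch and any rule with the embedding guarantee. Let $v_i$ be a unit vector parallel to $\varphi_i$, chosen arbitrarily if $\varphi_i=0$. Then
$$S^TS=\sum_iW_iv_iv_i^T,$$
where the $W_i\ge0$ are random and at most $s$ of them are nonzero. Put $\Delta=S^TS-I$.

**Step 1: the weights occupy few scales.** Following the idea of testing on a random subspace [13], let $G$ be an independent $n\times d$ Gaussian matrix. Call $S$ *regular* if it embeds the range of $G$ with conditional probability at least $0.999$. By Markov's inequality, $S$ is regular with probability at least $1-1000\delta\ge1/2$.

Fix a regular $S$ and let $Y=\|G^T\Delta G\|_F^2$. Then
$$\mathbb EY=d(\operatorname{tr}\Delta)^2+d(d+1)\|\Delta\|_F^2.$$
The variable $Y$ is a sum of squares of quadratic polynomials. Gaussian hypercontractivity [7] gives $\mathbb EY^2\le81(\mathbb EY)^2$, so $\Pr(Y\ge\mathbb EY/2)\ge1/324$ by the Paley–Zygmund inequality.

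With probability at least $0.998$, $S$ embeds the range of $G$ and $\|G\|\le6\sqrt n$. In that case $Y\le Cd\epsilon^2n^2$. The two events intersect, so
$$|\operatorname{tr}\Delta|\le C\epsilon n,\qquad\|\Delta\|_F^2\le C\epsilon^2n^2/d.$$
Since $S$ has rank at most $s\le n/2$, we also have $\|\Delta\|_F^2\ge n/2$. For small $c$, it follows that
$$\sum_iW_i\ge n/2,\qquad\sum_iW_i^2\le\|S^TS\|_F^2\le C\epsilon^2n^2/d.$$

The $W_i$ below $n/(8s)$ sum to at most $n/8$. So do those above $C_2\epsilon^2n/d$, for a suitable absolute constant $C_2$. Let $\tau_l=2^ln/(8s)$, $0\le l<L$, be all the numbers of this form that do not exceed $C_2\epsilon^2n/d$. Then $L\le C\ln(s\epsilon^2/d)$. For every regular $S$, the set $\mathcal P=\{(i,l):W_i\ge\tau_l\}$ satisfies
$$\sum_{(i,l)\in\mathcal P}\tau_l\ge n/8. \tag{20}$$

**Step 2: planting at every scale.** Set
$$\alpha_l^2=\frac{40\epsilon}{\tau_l},\qquad p_l=\frac{\tau_l}{40\epsilon LN}.$$
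For small $c$, we have $\tau_l\ge2$, $\alpha_l\le1$ and $p_l\le1/8$. Independently of $S$, let
$$x=\sum_{i,l}\xi_{il}\alpha_lv_i,$$
where the $\xi_{il}\in\{0,\pm1\}$ are independent and symmetric, with $\Pr(\xi_{il}\ne0)=p_l$. Then $\mathbb E\|x\|^2=1$.

Fix a regular $S$. Call $x$ *bad* unless $0\le x^T\Delta x\le\epsilon\|x\|^2$, and let $p$ be the probability that $x$ is bad. We claim that
$$p\ge\frac18\min\Big\{\frac18,\ \frac{n}{320\,\epsilon LN}\Big\}. \tag{21}$$

We may assume $p\le1/8$. For $(i,l)\in\mathcal P$, let $x_0$ be $x$ with the term $(i,l)$ removed. It is bad with probability at most $p/(1-p_l)\le1/4$, and $\|x_0\|^2>8$ with probability at most $1/8$. Suppose that neither happens. Since $v_i^T\Delta v_i\ge W_i-1\ge\tau_l/2$, one of the two vectors $x_\pm=x_0\pm\alpha_lv_i$ satisfies
$$x_\pm^T\Delta x_\pm\ge20\epsilon>18\epsilon\ge\epsilon\|x_\pm\|^2.$$
Hence $\Pr(x\text{ is bad}\mid\xi_{il}\ne0)\ge1/4$.

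By Eq. (20), the probabilities $p_l$ over $\mathcal P$ sum to at least $n/(320\epsilon LN)$. Choose a subset of $\mathcal P$ whose sum $\nu$ is at most $1/4$ and at least the minimum in Eq. (21). Bonferroni's inequality gives $p\ge\nu/4-\nu^2/2\ge\nu/8$, which proves the claim.

Finally, let $V$ be the span of $d$ independent copies of $x$. A regular $S$ fails to embed $V$ with probability at least $1-(1-p)^d\ge\frac12\min\{1,dp\}$. The subspace $V$ is independent of $S$, so
$$\delta\ge\frac1C\min\Big\{1,\frac{nd}{\epsilon LN}\Big\}.$$
For $\delta\le c$, this gives $N\ge nd/(C\epsilon\delta L)$ and completes the proof of Theorem 5. ∎

## 7 Conclusions and Future Work

The infinite Gaussian stretch of [16] can be replaced by a finite one whose length is linear in $n$. For uniform sampling with small $\epsilon$ and $\delta$, and in the stated ranges of $s$, we found the least length including its leading constant. The answers for embedding and for regression differ. For embeddings, general data-independent rules can save at most a logarithmic factor, and layered sampling attains this saving when $\ln(s\epsilon^2/d)\le d/\delta$.

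Several questions remain. Our stretches are dense and random, and explicit ones that can be applied quickly would be more useful. We have not determined the leading constants when $\epsilon$ or $\delta$ is bounded away from zero, or whether the term $n/\epsilon$ in Theorem 5 is necessary. The analogue of Theorem 5 for regression is also open.

## Appendix A Low-Dimensional Projections of a Gaussian Matrix

The following lemma lets us pass from a typical $d$-dimensional projection of a Gaussian matrix to all such projections, at a Frobenius cost of $O(\sqrt{nd})$. Its proof carries Schechtman's increment argument [15] over to the Grassmannian, using the Maurey–Pisier rotation [14]. Related uniform statements about the empirical distributions of projections appear in [3, 12].

**Lemma 10.** Let $n\ge2d$. Let $f:\mathbb R^{N\times d}\to\mathbb R$ be $1$-Lipschitz in the Frobenius norm, with $f(YO)=f(Y)$ for every orthogonal $O$. If $U$ and $G$ are Gaussian matrices of sizes $N\times n$ and $N\times d$, then
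$$\mathbb E\sup_{Q\in\mathrm{St}(n,d)}f(UQ)\le\mathbb Ef(G)+C\sqrt{nd}.$$

*Proof.* Convolution with a narrow Gaussian preserves the hypotheses and approximates $f$ uniformly, so we may assume that $f$ is smooth. By invariance, $Z_P=f(UQ)$ depends only on $P=QQ^T$. Its mean is $\mathbb Ef(G)$.

Take two such projections $P_0,P_1$, and let $\Theta$ be the diagonal matrix of principal angles between their ranges. Then $\|\Theta\|\le\frac\pi2\|P_0-P_1\|$. There is a matrix $[Q_0\ W_0]\in\mathrm{St}(n,2d)$ such that
$$Q_t=Q_0\cos(t\Theta)+W_0\sin(t\Theta)$$
spans the range of $P_0$ at $t=0$ and that of $P_1$ at $t=1$.

Put $W_t=-Q_0\sin(t\Theta)+W_0\cos(t\Theta)$. Then $\dot Q_t=W_t\Theta$ and $[Q_t\ W_t]\in\mathrm{St}(n,2d)$. Hence $UQ_t$ and $UW_t$ are independent Gaussian matrices, and
$$Z_{P_1}-Z_{P_0}=\int_0^1\langle\nabla f(UQ_t),\,UW_t\Theta\rangle\,dt.$$
Given $UQ_t$, the integrand is a centered normal variable with variance at most $\|\Theta\|^2$. Jensen's inequality gives
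$$\mathbb E\exp\big(\lambda(Z_{P_1}-Z_{P_0})\big)\le\exp(\lambda^2\|\Theta\|^2/2)\qquad(\lambda\in\mathbb R).$$
So the process has subgaussian increments for the metric $\|P_0-P_1\|$, in which the index set has diameter at most $1$.

The set $\mathrm{St}(n,d)$ lies in the unit ball of an $nd$-dimensional normed space, and $\|QQ^T-Q'Q'^T\|\le2\|Q-Q'\|$. By the volumetric bound, the covering number of the projections at scale $r$ is at most $(1+4/r)^{nd}$. Dudley's inequality [20] now bounds $\mathbb E\sup_PZ_P-\mathbb Ef(G)$ by
$$C\int_0^1\sqrt{nd\ln(1+4/r)}\,dr\le C\sqrt{nd}.\qquad∎$$
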